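# Lock-In under Diminishing Returns: A Sharp Limit on Catch-Up in LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Fang, and Chen model leaderboard competition as a repeated, myopic investment game, and show that performance converges under a catch-up condition. We ask how much convergence remains without that condition. We assume logistic win probabilities, a common cost $s^\alpha/\alpha$ with $\alpha>1$, and a common nondecreasing production function that meets their curvature condition. We prove that no developer can permanently trail all of its rivals in all categories by a fixed margin larger than an explicit constant $\gamma^*$. This constant equals $1/e$ for two developers, and is always between 63.9 and 68.3 Elo points. It is sharp when the number of inputs is unrestricted. For every smaller gap, we construct identical developers who start from zero, break one tie differently, and are then forced into that gap. We also construct two identical developers whose win rates stay tied while their $K$ equally weighted capabilities approach cosine similarity $O(1/K)$. Diminishing returns therefore limit how far behind a developer can stay, but they guarantee neither convergence nor monoculture.

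## 1 Introduction

Developers of large language models (LLMs) invest repeatedly to improve their standing on head-to-head leaderboards. Raman et al. (2026) study this process as a contest over several capabilities. In their static game, identical developers have an equilibrium with identical capabilities, and lasting differences come from comparative advantage. In their dynamic game, performance gaps vanish if marginal products fade and lagging developers catch up quickly enough.

A natural question is whether catch-up has to be assumed. Their convergence result takes it as a hypothesis. Their sufficient condition for it requires *every* input to keep a large marginal effect on a lagging capability, and they note that this can be restrictive. One might expect both hypotheses to be unnecessary for identical developers with diminishing returns, since a laggard can always buy whatever the leader bought.

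We show that this expectation fails, and we determine by how much. The cause is obsolescence. A myopic developer buys the input with the best immediate return, and its later purchases can make that input redundant. The developer can then spend its whole history replacing its own investments. The option to copy a rival limits the resulting loss but does not remove it.

Under logistic win probabilities, power costs, and a common nondecreasing production function meeting the curvature condition, our contributions are as follows.

1. **A limit on permanent gaps.** No developer can stay behind all rivals in all categories by a fixed margin larger than $\gamma^*\in[1/e,\,0.393)$. This holds for any number of developers and categories, and from any initial stocks (Theorem 1).
2. **A matching construction.** Every gap below $\gamma^*$ arises between identical developers who start from zero, given enough inputs (Theorem 2). Eight inputs suffice for a positive gap. With quadratic cost, the examples meet every hypothesis of the two dynamic results of Raman et al. except the two catch-up hypotheses.
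3. **Specialization without comparative advantage.** Two identical developers can remain exactly tied in win rate while each builds an unbounded lead in one low-weight category. Their capability profiles can become nearly orthogonal (Theorem 3).

## 2 Model and Preliminaries

We use the dynamic model of Raman et al. (2026), with one production function $F:\mathbb R_+^K\to\mathbb R_+^K$ shared by $N\ge2$ developers. There are $K$ inputs and $K$ categories, with category weights $w_k\ge0$ that sum to one. In period $t$, developer $i$ buys $\mathbf x_{i,t}\ge0$ and spends $s_{i,t}=\|\mathbf x_{i,t}\|_1$. Its stock becomes $\mathbf X_i^t=\mathbf X_i^{t-1}+\mathbf x_{i,t}$, and its capabilities become $\boldsymbol\theta_i^t=F(\mathbf X_i^t)$. It maximizes $W_i^t-c(s_{i,t})$, where

$$
W_i^t=\frac1{N-1}\sum_{j\ne i}\sum_k w_k\,\sigma(\theta^t_{i,k}-\theta^t_{j,k}),\qquad \sigma(z)=\frac1{1+e^{-z}}.
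$$

One unit of capability equals $400/\ln 10\approx173.7$ Elo points. An *equilibrium path* is a sequence of investments that forms a pure Nash equilibrium in every period. Monoculture between two developers is measured by $H^t=\cos(\boldsymbol\theta_1^t,\boldsymbol\theta_2^t)$.

**Production and cost.** We call $F$ *regular* if each $Y_k=e^{F_k}$ is twice continuously differentiable, concave, and nondecreasing. For logistic $\sigma$, concavity of $Y_k$ is exactly the curvature condition in the Equilibrium Existence theorem of Raman et al. It also implies that $F_k$ is concave. We call $F$ *well-behaved* if, in addition, it is smooth and Lipschitz and all of its partial derivatives tend to zero as $\|\mathbf X\|_1\to\infty$. Our guarantees need only regularity, and our examples are well-behaved.

The cost $c$ is convex, continuously differentiable, and strictly increasing, with $c(0)=0$. A *power cost* is $c(s)=s^\alpha/\alpha$ with $\alpha>1$. Equilibrium spending is uniformly bounded, because any $s$ with $c(s)>1$ is worse than spending nothing.

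**Incentives.** The marginal value of category $k$ and the marginal return on input $\ell$ are

$$
p^t_{i,k}=\frac{w_k}{N-1}\sum_{j\neq i}\sigma'(\theta^t_{i,k}-\theta^t_{j,k}),\qquad M^t_{i,\ell}=\sum_k p^t_{i,k}\,\partial_\ell F_k(\mathbf X_i^t).
$$

**Lemma 1 (Period Equilibria).** *Let $F$ be regular.*

*(a) A profile is an equilibrium of period $t$ if and only if $M^t_{i,\ell}\le c'(s_{i,t})$ for all $i,\ell$, with equality for every input that $i$ buys.*

*(b) In equilibrium, for every developer $i$ and every $\mathbf Z\ge0$,*

$$
c'(s_{i,t})\,s_{i,t}\le\sum_kp^t_{i,k}\,(\theta^t_{i,k}-\theta^{t-1}_{i,k}),\tag{1}
$$

$$
\sum_kp^t_{i,k}\left(e^{F_k(\mathbf Z)-\theta^t_{i,k}}-1\right)\le c'(s_{i,t})\,\|\mathbf Z\|_1.\tag{2}
$$

*(c) If $c$ is strictly convex, all equilibria of a period give the same capabilities in categories of positive weight. If, at one equilibrium, each developer has exactly one input with $M^t_{i,\ell}=c'(s_{i,t})$, then that equilibrium is unique.*

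Inequality (1) says that spending produces progress. Inequality (2) says that a developer spends heavily whenever copying another stock would be valuable (proof in Appendix A.1).

We call a path *forced* if every period $t\ge2$ has a unique equilibrium, given the stocks reached. By part (c), the only freedom on a forced path is a first-period choice among investments with the same win rates.

## 3 How Far Behind Can a Developer Stay?

We first give the intuition for two developers who spend at the same rate. Suppose that total spending $V$ gives the leader $Y=V^r$ and the laggard $Y=aV^r$, where $0<r<1$. The laggard's best marginal product is then $arV^{r-1}$. Concavity and monotonicity imply that any stock of size $zV$ yields at most $aV^r(1+rz)$. The leader's path reaches $z^rV^r$ with such a stock, so

$$
a\ \ge\ \max_{z>0}\frac{z^r}{1+rz}=(1-r)^{1-r}\ \ge\ e^{-1/e}.
$$

This suggests a gap of at most $1/e$. In the extreme case $r=1-1/e$, the binding comparison is $z=e$. The relevant stock is thus one that the leader will hold in the future.

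With more developers, the leaders also compete with one another. If they are tied and the laggard trails by $d$, their marginal values are $\kappa(d)^\alpha$ times the laggard's, where

$$
\kappa(d)=\left(1+\frac{N-2}{N-1}\sinh^2\frac d2\right)^{1/\alpha}.
$$

Let $\gamma^*=\gamma^*(N,\alpha)$ be the unique positive solution of

$$
\gamma=\log\kappa(\gamma)+\frac1{e\,\kappa(\gamma)}.\tag{3}
$$

Then $\gamma^*=1/e$ for $N=2$, and $1/e\le\gamma^*<0.393$ in general (Appendix A.2).

**Theorem 1 (Limit on Permanent Gaps).** *Suppose that $F$ is regular and $c$ is a power cost. From any initial stocks, along any equilibrium path, every developer $i$ satisfies*

$$
\liminf_{t\to\infty}\ \min_{j\ne i}\ \min_{k:\,w_k>0}\ \left(\theta^t_{j,k}-\theta^t_{i,k}\right)\ \le\ \gamma^*.
$$

The theorem makes no assumption about growth rates or about which inputs are active. The proof applies (2) to the stocks that rivals hold at a fixed multiple of the current date. It then averages over logarithmic time and bounds the result using (1) and Hardy's inequality. A larger permanent gap would make capabilities grow faster than concavity allows (Appendix A.2).

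A related argument gives a guarantee on win rates, which does not need power costs.

**Proposition 1 (Win-Rate Floor).** *Suppose that $F$ is regular and $c'(0)=0$. From any initial stocks, along any equilibrium path, every developer satisfies $\limsup_t W_i^t\ge(3-\sqrt5)/4>0.19$.*

The proof is in Appendix A.3.

## 4 When Does Lock-In Arise?

Theorem 1 leaves room for a gap of more than 60 Elo points. We next show that history alone can produce a gap of this size.

### 4.1 Obsolete Investments Can Induce a Permanent Gap

**Theorem 2 (Lock-In).** *Fix $N\ge2$, a power cost, and $\gamma\in(0,\gamma^*)$. Let $\epsilon=\gamma^*-\gamma$. There are $K=O(\epsilon^{-1}\log(1/\epsilon))$ and a well-behaved $F$ with the following property. For any weights, there is a forced equilibrium path from zero stocks along which*

$$
\theta^t_{j,k}-\theta^t_{N,k}\to\gamma\qquad\text{for all } j<N \text{ and all } k.
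$$

*For $\gamma\le0.03$, one can take $K=8$.*

Theorems 1 and 2 show that $\gamma^*$ is the exact supremum of the permanent gaps. One can also start the clock after period 1. The developers then have the same technology, costs, total stock, and capabilities, and the *only* equilibrium path separates them.

With quadratic cost and positive weights, the example satisfies the remaining hypotheses of both dynamic propositions of Raman et al. Production is concave, monotone, and Lipschitz, marginal products vanish, $c'(0)=0$, and $c''$ is bounded. Neither their catch-up hypothesis nor their lower bound on marginal products can therefore be dropped, even for identical developers.

In the construction, the laggard rotates through a set of inputs. At each date, most of its stock lies in inputs whose marginal product has become small. This raises the tangent plane at its stock enough to clear the leaders' entire path. We first prescribe the two paths and then fit one smooth concave function to both (Appendices A.4 and A.5).

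### 4.2 Identical Developers Can Specialize

Theorem 1 bounds the smallest of a developer's category gaps. The next result shows that no such bound holds for the largest gap to the frontier, or for its weighted average.

**Theorem 3 (Specialization without Comparative Advantage).** *Let $N=2$, let $c$ be a power cost, and let $K\ge8$ be even. Suppose that $w_1=w_2=\omega\in(0,1/146]$, and set $r=72\omega/(1-2\omega)$. There are a well-behaved $F$ and a forced equilibrium path from zero stocks such that:*

1. *$W_1^t=W_2^t=1/2$ in every period;*
2. *$\theta^t_{1,1}-\theta^t_{2,1}=\theta^t_{2,2}-\theta^t_{1,2}\to\infty$;*
3. *$H^t\to\dfrac{2r+(K-2)r^2}{1+(K-1)r^2}$.*

With equal weights and even $K\ge146$, the limiting similarity is $O(1/K)$. With $K=8$, it tends to zero as $\omega\to0$.

Here each developer's inputs improve one niche category as a by-product. Either developer could enter the other's niche, but switching inputs would slow its progress in the contested categories. This loss outweighs the gain in every period after the first (Appendix A.6).

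## 5 Discussion

**What does a persistent difference reveal?** Raman et al. document category advantages that last across quarters. Theorem 3 shows that, within their dynamic model, persistent differences need not reflect different technologies. Under our assumptions on production and cost, Theorem 1 gives a converse. A permanent deficit above 68.3 Elo points, against every rival and in every category, cannot come from history alone.

**What role do multiple inputs play?** The cost function charges only for total spending, so developers buy only the inputs with the highest current return. Accumulation therefore resembles a greedy algorithm, and it can be inefficient even when every period's problem is concave.

**Limitations.** Our examples are worst cases, and we do not prove that they survive perturbations. A symmetric path from zero stocks also exists in each of them. The constant $\gamma^*$ is specific to myopic developers, logistic win probabilities, and power costs. We do not determine the best constant for a fixed $K$. We also leave open the best win-rate floor, which lies between $0.19$ and $0.41$ by Proposition 1 and Theorem 2.

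## 6 Related Work

**Competition among LLM developers.** The closest work is Raman et al. (2026), whose model we adopt. They give sufficient conditions for gaps to vanish. We are not aware of an earlier sharp bound on the gaps that remain without those conditions. Fogelson et al. (2026) study how the choice of metric determines whether gaps between expensive and cheap models close. Zhang and Xu (2026) measure the value of a lead and interpret it through a myopic model with one quality dimension.

**Path dependence.** Lock-in is classically attributed to increasing returns (Arthur, 1989). Redding (2002) derives path dependence from the distinction between fundamental and secondary knowledge. Singh et al. (2026) obtain specialization between identical firms through free-riding on portable skills. Our examples have concave production, no spillovers between developers, and a unique equilibrium after the first period.

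**Greedy algorithms.** Inequality (2) is a continuous form of the basic inequality of Nemhauser et al. (1978), and redundant early choices also drive the standard hard instances for greedy maximization. Rubinstein and Zhao (2022) analyze greedy performance averaged over budgets, and Bienkowski et al. (2026) study guarantees that hold at all budgets. In our problem, both paths must be myopically optimal, spending is set in equilibrium, and a finite set of inputs must sustain the gap forever.

**Techniques.** The uniqueness argument in Lemma 1 is the usual exchange argument for pairwise zero-sum games (see Cai et al., 2016). Building a concave function from supporting planes follows Afriat (1967), with a smooth version due to Chiappori and Rochet (1987). We smooth infinitely many planes using a standard implicit-function device. Ghosh (2026) compares best responses with future actions, and prescribes trajectories, in a study of best-response dynamics. In those dynamics actions are revised, whereas our investments accumulate.

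## 7 Conclusion

A shared technology with diminishing returns does not make myopic developers converge. Under logistic evaluation and power costs, it guarantees that no developer permanently trails all rivals in all categories by a fixed margin above $\gamma^*$. No smaller constant is valid, and gaps in individual categories can be unbounded. Stronger convergence results need further assumptions that exclude the obsolescence in our examples.

## A Proofs

We write $q=\alpha/(\alpha-1)$, and $\mathbb E_j$ for the average over developers $j<N$. We use the identities $\sigma'(d)=1/(4\cosh^2(d/2))$ and $\sigma'(d)e^d=\sigma(d)^2$. The first gives

$$
\frac{(N-2)/4+\sigma'(d)}{N-1}=\kappa(d)^\alpha\sigma'(d).\tag{4}
$$

### A.1 Proof of Lemma 1

**(a)** Against a rival with capability $\theta$, the win probability in category $k$ is $Y_k/(Y_k+e^\theta)$. This is increasing and strictly concave in $Y_k$. Utility is therefore concave in own investment, and the stated first-order conditions are necessary and sufficient.

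**(b)** Concavity gives $\theta^t_{i,k}-\theta^{t-1}_{i,k}\ge\nabla F_k(\mathbf X_i^t)\cdot\mathbf x_{i,t}$. Multiplying by $p^t_{i,k}$, summing, and applying (a) gives (1). For $\mathbf X=\mathbf X_i^t$, monotonicity and concavity give

$$
Y_k(\mathbf Z)\le Y_k(\mathbf X+\mathbf Z)\le Y_k(\mathbf X)\bigl(1+\nabla F_k(\mathbf X)\cdot\mathbf Z\bigr).
$$

The left side of (2) is thus at most $\sum_\ell M^t_{i,\ell}Z_\ell\le c'(s_{i,t})\|\mathbf Z\|_1$.

**(c)** Let $\mathbf x$ and $\mathbf x'$ be equilibria. Consider the $2N$ deviations in which one developer, at one of these profiles, switches to its action in the other. Their gains sum to zero, because costs cancel and $\sigma(z)+\sigma(-z)=1$. No gain is positive, so all are zero. Hence $\mathbf x_i'$ is a best response to $\mathbf x_{-i}$.

If $\mathbf x_i$ and $\mathbf x'_i$ differed in spending, or in some $Y_k$ with $w_k>0$, their midpoint would be strictly better than both. They therefore have the same spending $s$ and the same win rate against $\mathbf x_{-i}$. Concavity of the win rate gives $0\le\sum_\ell M_{i,\ell}\,x'_{i,\ell}-c'(s)s$, with $M_{i,\ell}$ evaluated at $\mathbf x$. So $\mathbf x'_i$ uses only inputs with $M_{i,\ell}=c'(s)$. If there is only one such input, then $\mathbf x'_i=\mathbf x_i$. ∎

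### A.2 Proof of Theorem 1

**The constant.** From the definition of $\kappa$,

$$
1\le\kappa(d)^\alpha\le\cosh^2(d/2)\le e^{|d|},\qquad|(\log\kappa)'|\le1/\alpha.\tag{5}
$$

Let $\Psi(\gamma)=\gamma-\log\kappa(\gamma)-1/(e\kappa(\gamma))$. Then $\Psi(0)<0$ and $\Psi'\ge1-1/\alpha>0$, so (3) has a unique root. The function $\log\kappa+1/(e\kappa)$ increases for $\kappa\ge1$, which gives $\gamma^*\ge1/e$. At $\gamma=0.393$ we have $\kappa\le1.0392$, so the right side of (3) is below $0.3925$. Hence $\gamma^*<0.393$.

**Setup.** Suppose that the theorem fails for $i=N$. Then there are $\gamma>\gamma^*$ and an integer $t_0\ge1$ such that

$$
d^t_{j,k}:=\theta^t_{j,k}-\theta^t_{N,k}\ge\gamma\qquad\text{for all } t\ge t_0,\ j<N,\ \text{and } k \text{ with } w_k>0.
$$

Write $\kappa=\kappa(\gamma)$, $\bar p=\sigma'(\gamma)$, and $\delta=\Psi(\gamma)>0$. Define the rivals' average capability, spending, and stock by

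$$
h_t=\mathbb E_j\sum_kw_k\theta^t_{j,k},\qquad\bar s_t=\mathbb E_j\,s_{j,t},\qquad B_t=\mathbb E_j\|\mathbf X_j^t\|_1.
$$

The sequence $h_t$ is nondecreasing. It is $O(\log t)$, because spending is bounded and each concave $Y_k$ grows at most linearly.

**Step 1: total spending.** For $t\ge t_0$, we have $p^t_{N,k}\le w_k\bar p$. By (4), we also have $p^t_{j,k}\le w_k\kappa^\alpha\bar p$ for $j<N$. Sum (1) over time, and use $\sum_kw_k\theta^T_{N,k}\le h_T$ and $\bar s_t^\alpha\le\mathbb E_js_{j,t}^\alpha$. For some constant $C_1$ and all $T\ge t_0$, this gives

$$
\sum_{t\le T}s_{N,t}^\alpha\le\bar p\,(h_T+C_1),\qquad\sum_{t\le T}\bar s_t^{\,\alpha}\le\kappa^\alpha\bar p\,(h_T+C_1).\tag{6}
$$

**Step 2: comparison with future stocks.** Fix $u\ge t\ge t_0$, and let $z_{j,k}=\theta^u_{j,k}-\theta^t_{j,k}$. Apply (2) to developer $N$ with $\mathbf Z=\mathbf X^u_j$, and average over $j$:

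$$
s_{N,t}^{\alpha-1}B_u\ge\sum_kw_k\,\bigl(\mathbb E_j\sigma'(d^t_{j,k})\bigr)\bigl(\mathbb E_je^{d^t_{j,k}+z_{j,k}}-1\bigr).
$$

Apply the AM–GM inequality to both averages. Since $\sigma'(d)e^d=\sigma(d)^2\ge\bar pe^\gamma$ for $d\ge\gamma$,

$$
\bigl(\mathbb E_j\sigma'(d^t_{j,k})\bigr)\bigl(\mathbb E_je^{d^t_{j,k}+z_{j,k}}\bigr)\ge\bar p\,e^{\gamma+\mathbb E_jz_{j,k}}.
$$

Also $\mathbb E_j\sigma'(d^t_{j,k})\le\bar p$. Jensen's inequality over $k$ now gives $s_{N,t}^{\alpha-1}B_u\ge\bar p\,(e^{\gamma+h_u-h_t}-1)$. The tangent bound $e^y\ge e\kappa(y-\log\kappa)$ turns this into

$$
\delta+h_u-h_t\le\frac{s_{N,t}^{\alpha-1}B_u}{e\kappa\bar p}.\tag{7}
$$

**Step 3: averaging over logarithmic time.** Extend all sequences to real $t>0$ by rounding $t$ up. Let $\Lambda=e^q$. Set $u=\Lambda t$ in (7), and integrate against $dt/t$ on $[t_0,T]$. The left side becomes

$$
\delta\log\frac T{t_0}+\int_T^{\Lambda T}h_t\frac{dt}t-\int_{t_0}^{\Lambda t_0}h_t\frac{dt}t\ \ge\ \delta\log T+q\,h_T-O(1).
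$$

For the right side, let $G=h_{\Lambda T}+C_1$. Hardy's inequality (Hardy et al., 1934) states that for $g\ge0$, the function $u^{-1}\int_0^ug$ has $L^\alpha(0,\infty)$ norm at most $q\|g\|_\alpha$. We have $B_u\le\int_0^u\bar s_t\,dt+O(1)$, and $1/u$ lies in $L^\alpha(1,\infty)$. A change of variables and (6) therefore give

$$
\left\|\frac{B_{\Lambda t}}t\right\|_{L^\alpha(t_0,T)}=\Lambda^{1/q}\left\|\frac{B_u}u\right\|_{L^\alpha(\Lambda t_0,\Lambda T)}\le e\,q\,\kappa\,(\bar pG)^{1/\alpha}+O(1).
$$

By (6), the $L^q(t_0,T)$ norm of $s_{N,t}^{\alpha-1}$ is at most $(\bar pG)^{1/q}$. Hölder's inequality thus bounds the integrated right side of (7) by $qG+O(G^{1/q})$. Since $G=O(\log T)$ and $q>1$,

$$
q\,(h_{\Lambda T}-h_T)\ge\delta\log T-o(\log T).
$$

Taking $T=\Lambda^n$ and summing shows that $h_{\Lambda^n}$ grows at least quadratically in $n$. This contradicts $h_t=O(\log t)$. ∎

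### A.3 Proof of Proposition 1

Take $i=N$, and keep the notation $d^t_{j,k}$, $\bar s_t$, and $B_t$. Let $\mu_{i,t}=c'(s_{i,t})$, $Q_{t,k}=\mathbb E_j\sigma(d^t_{j,k})$, and $Q_t=\sum_kw_kQ_{t,k}=1-W^t_N$.

Cauchy–Schwarz gives $(\mathbb E_j\sigma'(d^t_{j,k}))(\mathbb E_je^{d^t_{j,k}})\ge Q_{t,k}^2$. Jensen's inequality gives $\mathbb E_j\sigma'(d^t_{j,k})\le Q_{t,k}(1-Q_{t,k})$. Averaging (2) over $\mathbf Z=\mathbf X_j^t$ therefore yields

$$
\mu_{N,t}B_t\ge\sum_kw_kQ_{t,k}(2Q_{t,k}-1)\ge Q_t(2Q_t-1).
$$

If the proposition fails, the right side is eventually at least $\frac12+\varepsilon$ for some $\varepsilon>0$. Let $R_t=1+\max(B_t,\|\mathbf X_N^t\|_1)$. Then $R_t\to\infty$. Otherwise $\mu_{N,t}$, and hence $s_{N,t}$, would eventually be bounded away from zero, making $R_t$ unbounded.

Since $c'$ is nondecreasing, $\mu_{N,t}\max(s_{N,t},s_{j,t})\le\mu_{N,t}s_{N,t}+\mu_{j,t}s_{j,t}$. Also $R_t-R_{t-1}\le\max(s_{N,t},\bar s_t)$. For large $t$, it follows that

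$$
\left(\tfrac12+\varepsilon\right)\frac{R_t-R_{t-1}}{R_t}\le\mu_{N,t}s_{N,t}+\mathbb E_j\,\mu_{j,t}s_{j,t}.
$$

Sum over $t\le T$. Because $R_t/R_{t-1}\to1$, the left side is $(\frac12+\varepsilon+o(1))\log R_T$. For the right side, use (1), $p^t_{i,k}\le w_k/4$, and $F_k(\mathbf X)\le\log(1+\|\mathbf X\|_1)+O(1)$. These bound it by $\frac12\log R_T+O(1)$, a contradiction. ∎

### A.4 Fitting One Production Function to Two Paths

Fix $r\in(0,1)$, $\lambda>1$, and integers $L\ge1$ and $n\ge L+2$. Define

$$
\Gamma=\lambda^{n-L-1},\qquad\eta=\frac{\Gamma^r-1}{r(\Gamma-1)},\qquad\xi=(1-\eta)\,\lambda^{-1}(1-\lambda^{-L}).
$$

The number $\eta$ is the average of $u^{r-1}$ over $[1,\Gamma]$, so $\eta,\xi\in(0,1)$. In particular,

$$
\lambda=4,\quad L=1,\quad n\ge3,\quad r\le\tfrac12\qquad\Longrightarrow\qquad\eta\le\tfrac23,\quad\xi\ge\tfrac1{16}.\tag{8}
$$

Let $K=2(n+1)$, and split the inputs into two blocks $I_1,I_2$ of size $n+1$.

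**Lemma 2 (Two Paths).** *Suppose that $a,\beta\in(0,1]$ satisfy*

$$
a\,\beta^r\left(1+\frac{r\xi}{1-r}\right)^{1-r}>1.\tag{9}
$$

*Then there is $C\ge2$ with the following property. For $i=1,2$, let $b_i:[1,\infty)\to[a,1]$ be smooth, nonincreasing, and equal to $1$ on $[1,C]$. Set*

$$
f_i(v)=1+\int_1^vb_i(u)\,ru^{r-1}\,du.
$$

*Let $s_{i,t}\in(0,1]$ satisfy $s_{1,1}=s_{2,1}$ and $V_{i,t}:=1+\sum_{u\le t}s_{i,u}\to\infty$.*

*Then there are inputs $\ell_{i,t}\in I_i$ and a smooth concave function $Y:\mathbb R_+^K\to[1,\infty)$, with partial derivatives in $(0,1]$ and $Y\to\infty$ as $\|\mathbf X\|_1\to\infty$. At each point $\mathbf X_i^t=\sum_{u\le t}s_{i,u}\mathbf e_{\ell_{i,u}}$ with $t\ge1$:*

1. *$Y=f_i(V_{i,t})$ and $\partial_{\ell_{i,t}}Y=f_i'(V_{i,t})$;*
2. *all other partial derivatives are at most $f_i'(V_{i,t})$, strictly so if $t\ge2$;*
3. *if $V_{i,t}>C$, the partial derivatives along $I_{3-i}$ are at most $\beta f_i'(V_{i,t})$.*

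*Proof.* Choose $C\ge\max(2,\lambda^{L+1},1/\xi)$ so large that (9) still holds with $\xi-1/C$ in place of $\xi$. Each $f_i$ is strictly concave. Since $b_i$ is nonincreasing,

$$
b_i(v)\,v^r\le f_i(v)\le v^r.\tag{10}
$$

Call $f_i(V_{i,t})$ the *height* of the point $\mathbf X_i^t$.

**Step 1: schedule and planes.** Each block has one *opening* input and $n$ *rotating* inputs, indexed modulo $n$. Path $i$ buys its opening input in period 1. In period $t\ge2$ it buys rotating input $j\bmod n$, where $j=\lfloor\log_\lambda V_{i,t}\rfloor$ is its *phase*. In that period, the *retired* inputs are the opening input and the rotating inputs $j-1,\dots,j-L$ modulo $n$. The input being bought is not retired.

For $t\ge2$, write $V=V_{i,t}$, $b=b_i(V)$, and $m=f_i'(V)=brV^{r-1}$. Define the plane

$$
A_{i,t}(\mathbf X)=f_i(V)+\mathbf g\cdot(\mathbf X-\mathbf X_i^t).
$$

The slope $\mathbf g$ equals $\eta m$ on retired inputs and $m$ on the rest of $I_i$. On $I_{3-i}$, it equals $m$ if $V\le C$ and $\beta m$ if $V>C$. This plane *owns* the point $\mathbf X_i^t$.

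Both first-period points are owned by one plane $A_0$. It is the tangent to $v^r$ at $V_{1,1}$, evaluated at $v=1+\|\mathbf X\|_1$. By strict concavity and (10), $A_0$ strictly exceeds the height of every other point, and $A_0(\mathbf 0)>1$.

**Step 2: each $A=A_{i,t}$ strictly exceeds the height of every point that it does not own.**

*Earlier points on the same path.* For $0\le u<t$, all slopes are at most $m$, so

$$
A(\mathbf X_i^u)\ge f_i(V)-m(V-V_{i,u})>f_i(V_{i,u}).
$$

Taking $u=0$ gives $A(\mathbf 0)>1$. With (10), it also gives $A(\mathbf 0)\ge a(1-r)V^r$.

*Later points on the same path.* Let $u>t$. If no input retired at $t$ is bought in periods $t+1,\dots,u$, then $A(\mathbf X_i^u)=f_i(V)+m(V_{i,u}-V)>f_i(V_{i,u})$. Otherwise the phase has reached at least $j+n-L$, so $z=V_{i,u}/V>\Gamma$. By the definition of $\eta$,

$$
f_i(V_{i,u})-f_i(V)\le bV^r(z^r-1)<bV^r\,\eta r(z-1)=\eta m(V_{i,u}-V)\le\mathbf g\cdot(\mathbf X_i^u-\mathbf X_i^t).
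$$

*Points on the other path.* Let $\mathbf X'$ be such a point and $V'=1+\|\mathbf X'\|_1$. By (10), it suffices to show that $A(\mathbf X')>V'^r$.

Suppose first that $V\le C$. The opening input is retired and has positive stock, so $\mathbf g\cdot\mathbf X_i^t<m(V-1)$. Hence $A(\mathbf X')>V^r+m(V'-V)\ge V'^r$.

Now suppose that $V>C$, so that $j\ge L+1$. Let $u_1$ be the last period with $V_{i,u}<\lambda^{j-L}$, possibly period 0. Let $u_2$ be the last period with $V_{i,u}<\lambda^j$. All spending in periods $u_1+1,\dots,u_2$ went to inputs retired at $t$. Since each period's spending is at most 1, this amount is at least

$$
\lambda^j-1-\lambda^{j-L}\ge V\lambda^{-1}(1-\lambda^{-L})-1.
$$

Therefore $\mathbf g\cdot\mathbf X_i^t\le m\,[(V-1)-\xi V+(1-\eta)]\le m(1-\xi)V$. Using (10) and then the weighted AM–GM inequality,

$$
\begin{aligned}
A(\mathbf X')&\ge bV^r-m(1-\xi)V+\beta mV'-m\\
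&\ge aV^r\left[(1-r)\left(1+\frac{r(\xi-1/C)}{1-r}\right)+r\,\frac{\beta V'}V\right]\\
&\ge a\beta^r\left(1+\frac{r(\xi-1/C)}{1-r}\right)^{1-r}V'^r\ >\ V'^r.
\end{aligned}
$$

**Step 3: uniform margins.** Fix a plane. Its slopes are positive, heights grow sublinearly, and only finitely many points lie in any bounded set. So there is $\varepsilon>0$ such that the plane exceeds the height of every point $\mathbf X'$ that it does not own by at least $2\varepsilon(1+\|\mathbf X'\|_1)$. We may take $\varepsilon<1$.

For the plane $A_{i,t}$, multiply every slope except that of $\ell_{i,t}$ by $1-\varepsilon$, keeping the value at $\mathbf X_i^t$ fixed. This lowers the value at $\mathbf X'$ by at most $\varepsilon\|\mathbf X'\|_1$, and does not lower the value at $\mathbf 0$.

Enumerate the resulting planes, together with $A_0$, as $A_\nu$. Their values and slopes satisfy conclusions 1–3. All slopes lie in $(0,1]$, and $A_\nu(\mathbf 0)\to\infty$. For each $\nu$, choose $\delta_\nu\in(0,1]$ such that $A_\nu(\mathbf 0)\ge1+\delta_\nu$ and such that $A_\nu$ exceeds every height that it does not own by more than $\delta_\nu$.

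**Step 4: smoothing.** Let $\chi$ be a smooth convex function with $\chi=0$ on $(-\infty,-1]$, $\chi'>0$ on $(-1,\infty)$, and $\chi(0)=1$. Set

$$
\Phi(\mathbf X,y)=\sum_\nu\chi\!\left(\frac{y-A_\nu(\mathbf X)}{\delta_\nu}\right).
$$

The sum is locally finite, because $A_\nu(\mathbf X)\ge A_\nu(\mathbf 0)-\|\mathbf X\|_1$. So $\Phi$ is smooth and convex. In $y$ it rises from $0$ to $\infty$, with positive derivative wherever $\Phi>0$. The equation $\Phi(\mathbf X,Y(\mathbf X))=1$ therefore defines a smooth function $Y$.

The function $Y$ is concave, because its hypograph $\{\Phi\le1\}$ is convex. Implicit differentiation shows that $\nabla Y$ is a convex combination of the slopes $\nabla A_\nu$.

Some term of the sum must be positive, so $Y\ge\min_\nu(A_\nu-\delta_\nu)\ge1$ on $\mathbb R_+^K$. This minimum tends to infinity with $\|\mathbf X\|_1$. Indeed, only finitely many intercepts lie below any given level, and each plane has positive slopes.

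Finally, near any point $\mathbf X_i^t$ and its height, every term except that of the owner vanishes. Thus $Y$ coincides with the owner near $\mathbf X_i^t$, which gives conclusions 1–3. ∎

If $Y$ is as in Lemma 2, then $\log Y$ is nonnegative and has partial derivatives at most $1/Y$. It is therefore a coordinate of a well-behaved production function.

### A.5 Proof of Theorem 2

**Step 1: parameters.** Let $r=1-1/(e\kappa(\gamma^*))$, which lies in $(0.63,0.65)$. Let $\beta=1$, and define $a$ by

$$
\log(1/a)=\gamma-r\log\kappa(\gamma).\tag{11}
$$

By (5), the function $d-r\log\kappa(d)$ has slope at least $1-r$. It vanishes at $0$, and by (3) it equals $(1-r)\log\frac1{1-r}$ at $\gamma^*$. Hence

$$
0<\log(1/a)\le(1-r)\left(\log\frac1{1-r}-\epsilon\right).
$$

Since $1-r+r\xi>\xi$, condition (9) holds whenever $\xi\ge e^{-\epsilon}$.

To achieve this, take $\lambda=e^{\epsilon/3}$. Choose $L$ and then $n$ so that $\lambda^{-L}$ and $\eta$ are both at most $1-e^{-\epsilon/3}$. As $\eta\le\Gamma^{r-1}/r$, this needs only $n=O(\epsilon^{-1}\log(1/\epsilon))$.

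For $\gamma\le0.03$, we may instead use (11) with $r=1/2$, $\lambda=4$, $L=1$, and $n=3$. Then $K=8$, and (9) follows from (8) because $\frac12\log\frac{17}{16}>0.03$.

Take $C$ from Lemma 2. Let $b_1\equiv1$, and let $b_2$ decrease smoothly from $1$ on $[1,C]$ to $a$ on $[2C,\infty)$.

**Step 2: spending.** Let $P_2(d)=\sigma'(d)$ and $P_1(d)=\kappa(d)^\alpha\sigma'(d)$. Both are at most $1/4$ by (4). Starting from $V_{1,0}=V_{2,0}=1$, choose $(s_{1,t},s_{2,t})$ to solve

$$
s_{i,t}^{\alpha-1}=P_i(d_t)\frac{f_i'(V_{i,t})}{f_i(V_{i,t})},\qquad V_{i,t}=V_{i,t-1}+s_{i,t},\qquad d_t=\log\frac{f_1(V_{1,t})}{f_2(V_{2,t})}.\tag{12}
$$

By (10), $ar/v\le f_i'(v)/f_i(v)\le r/v$. Brouwer's theorem therefore gives a solution in $[0,1]^2$, and any solution is positive. In period 1 we choose the symmetric solution, which solves $s^{\alpha-1}=r/(4(1+s))$.

Let $\rho_t=V_{1,t}/V_{2,t}$. Then

$$
V_{2,t-1}(\rho_t-\rho_{t-1})=s_{1,t}-\rho_ts_{2,t},\qquad\left(\frac{s_{1,t}}{s_{2,t}}\right)^{\alpha-1}=\frac{\kappa(d_t)^\alpha E_t}{\rho_t},\tag{13}
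$$

where $E_t=rf_2(V_{2,t})/(V_{2,t}f_2'(V_{2,t}))\in[1,1/a]$. Also $0\le d_t-r\log\rho_t\le\log(1/a)$.

If $\rho_t<1$, then (13) gives $s_{1,t}>s_{2,t}$, and so $\rho_{t-1}<\rho_t$. If $\rho_t>a^{-2/(1-r)}$, then (5) and (13) give $(s_{1,t}/s_{2,t})^{\alpha-1}\le\rho_t^{r-1}/a^2<1$, and so $\rho_{t-1}>\rho_t$. Since $\rho_0=1$, induction shows that $\rho_t\in[1,a^{-2/(1-r)}]$ for all $t$.

It follows that $d_t$ is bounded. By (12), $s_{i,t}^{\alpha-1}$ is then at least a positive constant times $1/V_{i,t}$. This forces $V_{i,t}\to\infty$.

**Step 3: the limiting gap.** For large $v$, $f_2(v)$ equals $av^r$ plus a constant. Hence $E_t\to1$ and $d_t=\log(1/a)+r\log\rho_t+o(1)$. By (13),

$$
\log\frac{s_{1,t}}{\rho_ts_{2,t}}=q\,D(\log\rho_t)+o(1),\qquad D(y)=\log\kappa\bigl(\log(1/a)+ry\bigr)-y.
$$

The function $D$ has slope at most $r-1<0$. By (11), it vanishes at $y^*=\log\kappa(\gamma)$.

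Fix $\varepsilon>0$. There is $\zeta>0$ such that, for large $t$,

$$
\log\rho_t\le y^*-\varepsilon\quad\Longrightarrow\quad\rho_t-\rho_{t-1}\ge\zeta\,\frac{s_{2,t}}{V_{2,t-1}}.
$$

If the left condition held infinitely often, backward induction would show that it holds for all large $t$. Since $\sum_ts_{2,t}/V_{2,t-1}=\infty$, the sequence $\rho_t$ would then be unbounded, a contradiction. The same argument, with signs reversed, excludes $\log\rho_t\ge y^*+\varepsilon$ infinitely often. So $\log\rho_t\to y^*$, and $d_t\to\gamma$ by (11).

**Step 4: equilibrium.** Apply Lemma 2 to these spending sequences, and set $F_k=\log Y$ for every $k$. Let developers $1,\dots,N-1$ follow path 1, and let developer $N$ follow path 2. The gap in every category is $d_t$.

By (4), a developer on path $i$ has marginal return $P_i(d_t)\,\partial_\ell Y/Y$ on input $\ell$. By (12) and Lemma 2, this equals marginal cost for the input that it buys. It is no larger for any other input, and strictly smaller when $t\ge2$. Lemma 1 shows that the path is a forced equilibrium path. ∎

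### A.6 Proof of Theorem 3

The bound on $\omega$ gives $r\le1/2$. Take $\lambda=4$, $L=1$, $n=K/2-1$, $a=1$, and $\beta=17/18$. Using (8) and $\log(1+y)\ge y/(1+y)$,

$$
(1-r)\log\left(1+\frac{r\xi}{1-r}\right)\ge\frac r{17}>r\log\frac{18}{17}.
$$

So (9) holds. Take $C$ from Lemma 2, and let $f_1(v)=f_2(v)=v^r$.

Let $\phi:[1,\infty)\to[1,\infty)$ be smooth, increasing, and concave, with $\phi(v)=v$ on $[1,C]$ and $\phi'(v)=v^{r-1}$ for $v\ge2C$. Both paths use the spending sequence that solves

$$
s_t^{\alpha-1}=\frac{(1-2\omega)r}{4V_t}+\omega\,\frac{\phi(V_t)+V_t\phi'(V_t)}{(V_t+\phi(V_t))^2},\qquad V_t=V_{t-1}+s_t,\qquad V_0=1.\tag{14}
$$

The right side lies in $(0,1)$, so the intermediate value theorem gives a solution $s_t\in(0,1]$. The first term forces $V_t\to\infty$.

Let $Y$ be given by Lemma 2. Set $F_k=\log Y$ for $k\ge3$, and

$$
F_k(\mathbf X)=\log\left(\sum_{\ell\in I_k}X_\ell+\phi\Bigl(1+\sum_{\ell\in I_{3-k}}X_\ell\Bigr)\right)\qquad\text{for }k=1,2.
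$$

The argument of this logarithm is smooth, concave, and at least 1. It has partial derivatives in $(0,1]$ and tends to infinity with $\|\mathbf X\|_1$. Hence $F$ is well-behaved.

Let developer $i$ follow path $i$, and write $V=V_t$ and $\phi=\phi(V_t)$. The capabilities are

$$
\boldsymbol\theta_1^t=(\log V,\ \log\phi,\ r\log V,\dots,r\log V),\qquad\boldsymbol\theta_2^t=(\log\phi,\ \log V,\ r\log V,\dots,r\log V).
$$

Since $w_1=w_2$ and $\log\phi/\log V\to r$, all three conclusions of the theorem follow.

It remains to check incentives. Using $\phi'(1)=1$, developer $i$'s marginal return on input $\ell$ is

$$
M_{i,\ell}^t=\frac{(1-2\omega)\,\partial_\ell Y}{4V^r}+\frac{\omega\phi}{(V+\phi)^2}+\frac{\omega V}{(V+\phi)^2}\times\begin{cases}\phi'(V)&\ell\in I_i,\\1&\ell\in I_{3-i}.\end{cases}
$$

For the input that it buys, this equals marginal cost by (14).

For any other input in $I_i$, only the first term changes. The same holds for inputs in $I_{3-i}$ when $V\le C$, because $\phi'(V)=1$ there. By Lemma 2, these returns are no larger than marginal cost, and they are strictly smaller when $t\ge2$.

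For $\ell\in I_{3-i}$ and $V>C$, the first term falls by at least

$$
\frac{(1-2\omega)(1-\beta)r}{4V}=\frac\omega V,
$$

while the last term rises by less than $\omega/V$. These inputs are therefore also strictly worse. By Lemma 1, the path is a forced equilibrium path. ∎
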